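# GLOBAL CONVERGENCE OF FILTER METHODS WITH UNBOUNDED HESSIAN APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the general filter algorithm of Ribeiro, Karas and Gonzaga when the efficiency of the step may deteriorate along the iterations. The main application is their trust-region SQP step with Hessian approximations $B_k$ that need not be bounded. We assume continuously differentiable functions, bounded iterates, successful restoration, feasibility steps of the order of the infeasibility, and Cauchy decrease. Let $\beta_k=1+\max_{j\le k}\|B_j\|$. The unchanged method has a stationary accumulation point if $\liminf\beta_k/\sqrt k=0$. Suppose that one acceptance test is added to the step, and that restoration steps are of the order of the infeasibility and do not increase it. Then every accumulation point is stationary, provided that $\sum1/\beta_k=\infty$. This covers BFGS and SR1 updates with skipping rules. Here stationary means approximately KKT, hence KKT under the Mangasarian–Fromovitz condition. Examples show that both growth conditions are sharp, and that the unchanged method can have non-stationary accumulation points even with bounded matrices.

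**Key words.** Filter methods, nonlinear programming, global convergence, quasi-Newton methods

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C53

## 1. Introduction

This paper concerns the problem

$$
(P)\qquad \text{minimize } f_0(x)\quad\text{subject to}\quad f_E(x)=0,\quad f_I(x)\le0,
$$

where $E$ and $I$ partition $\{1,\dots,m\}$ and each $f_i:\mathbb R^n\to\mathbb R$ is continuously differentiable. Put $f_i^+=f_i$ for $i\in E$ and $f_i^+=\max\{0,f_i\}$ for $i\in I$. Infeasibility is measured by $h(x)=\|f^+(x)\|$, for any norm on $\mathbb R^m$. On $\mathbb R^n$ we use the Euclidean norm.

Filter methods, due to Fletcher and Leyffer [6], store pairs of values $(f_0,h)$ and refuse the trial points that these pairs dominate. Convergence proofs for trust-region sequential quadratic programming (SQP) were given in [5, 7], and for line-search methods in [9, 19]. These analyses assume bounded Hessian approximations and, apart from degenerate or infeasible outcomes, produce one stationary accumulation point.

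Ribeiro, Karas and Gonzaga [16] separated the filter from the computation of the step. They proved that a stationary accumulation point exists whenever the step meets an efficiency condition. They verified this condition for an SQP step, assuming twice continuously differentiable functions, bounded matrices and the Mangasarian–Fromovitz constraint qualification (MFCQ). Periçaro, Ribeiro and Karas [14] extended the framework to the slanting filter.

Stationarity of all accumulation points was obtained by Gonzaga, Karas and Vanti [8] with an enlarged filter, and by Karas, Oening and Ribeiro [10] with the slanting filter. Both results use inexact restoration steps whose efficiency does not deteriorate with the iteration index.

Boundedness of the matrices is a real restriction, since the usual estimate for quasi-Newton updates is only $\|B_k\|=O(k)$. For unconstrained trust-region methods this is enough, as Powell [15] showed. More generally, $\liminf\|\nabla f_0(x^k)\|=0$ holds if

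$$
\sum_{k=0}^\infty\frac1{\beta_k}=\infty,\qquad\text{where}\quad\beta_k=1+\max_{j\le k}\|B_j\|. \tag{1.1}
$$

See [4, Section 8.4], and [11, 17] for recent work. We know of no corresponding result for filter methods. The difficulty is that $f_0$ is not monotone along the iterates. A large matrix can cause an increase of $f_0$ near a non-stationary point, and this may undo many short descent steps.

In this paper we determine how fast the matrices may grow. The filter algorithm of [16] is kept unchanged, and so are its assumptions of bounded iterates, successful restoration, short feasibility steps and Cauchy decrease. Only first derivatives are required. MFCQ is used only to pass from approximate KKT points to KKT points. The results are the following.

- With the SQP step of [16], a stationary accumulation point exists if $\liminf\beta_k/\sqrt k=0$. The method can fail when $\beta_k=O(\sqrt k)$, so Powell's theorem does not extend to it.
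- With one more acceptance test, and with short restoration steps that do not increase $h$, *every* accumulation point is stationary under (1.1). This growth condition is also sharp.

Both statements follow from theorems on the general algorithm that do not depend on how the step is computed. The first of them contains the main theorem of [16].

Section 2 treats the general algorithm and Section 3 the SQP step. The examples that establish sharpness are in Section 4.

## 2. The algorithm

In this section we recall the algorithm of [16], weaken its efficiency condition, and prove two convergence theorems. We write

$$
\varphi_k=f_0(x^k),\qquad h_k=h(x^k),\qquad s^k=x^{k+1}-x^k .
$$

A pair $(\tilde f,\tilde h)$ *forbids* the point $x$ if $f_0(x)\ge\tilde f$ and $h(x)\ge\tilde h$.

**Algorithm 2.1.** *General filter algorithm* [16]

Given: $x^0\in\mathbb R^n$, $F_0=\emptyset$, $\alpha\in(0,1)$. For $k=0,1,\dots$

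1. Set $\bar F_k=F_k\cup\{(\varphi_k-\alpha h_k,\,(1-\alpha)h_k)\}$. Let $\bar{\mathcal F}_k$ be the set of points forbidden by some pair of $\bar F_k$.
2. *Step.* Stop if $x^k$ is a KKT point. Otherwise compute $x^{k+1}\notin\bar{\mathcal F}_k$.
3. *Filter update.* If $\varphi_{k+1}<\varphi_k$, set $F_{k+1}=F_k$ ($f_0$-iteration). Otherwise set $F_{k+1}=\bar F_k$ ($h$-iteration).

We suppose throughout that an infinite sequence is generated. Let $K_a$ be the set of $h$-iterations, and let

$$
v_k=\min\big(\{1\}\cup\{\tilde h\mid(\tilde f,\tilde h)\in F_k\}\big).
$$

In this section the *stationary* points may be any prescribed set of feasible points, for instance the KKT points.

**H1.** The functions $f_0,\dots,f_m$ are continuously differentiable.

**H2.** All iterates lie in a compact convex set $X$.

**H3.** There is a nonincreasing sequence $(\tau_k)$ in $(0,1]$ with the following property. For each feasible non-stationary $\bar x\in X$ there are $M,\kappa>0$ and a neighborhood $V$ of $\bar x$ such that

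$$
x^k\in V\ \text{ and }\ h_k\le\kappa\tau_k\quad\Longrightarrow\quad\varphi_k-\varphi_{k+1}\ge M\min\{v_k,\tau_k\}.
$$

The efficiency condition of [16] asks for $\varphi_k-\varphi_{k+1}\ge Mv_k$ whenever $x^k\in V$, so it implies H3 with $\tau_k\equiv1$. When $\tau_k\to0$, H3 is weaker in two ways. The guaranteed decrease fades, and nothing at all is required unless $h_k\le\kappa\tau_k$. In particular, $h$-iterations may accumulate at non-stationary points.

We first collect some basic facts, taken from [16].

**Lemma 2.2.** *Suppose that H1 and H2 hold.*

(i) *If $l=j+1$, or if $j\in K_a$ and $l>j$, then $\varphi_l<\varphi_j-\alpha h_j$ or $h_l<(1-\alpha)h_j$.*

(ii) *We have $h_j>0$ for $j\in K_a$, and hence $v_k>0$ for all $k$.*

(iii) *If $K_a$ is infinite, then $h_j\to0$ along $K_a$.*

*Proof.* In both cases of (i), the pair formed at iteration $j$ belongs to $\bar F_{l-1}$, so it does not forbid $x^l$. If $h_j=0$, then (i) gives $\varphi_{j+1}<\varphi_j$, which proves (ii).

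Suppose that $h_j\ge\delta>0$ for infinitely many $j\in K_a$. By boundedness, two such indices $j<l$ satisfy $|\varphi_l-\varphi_j|<\alpha\delta$ and $|h_l-h_j|<\alpha\delta$. This contradicts (i). □

The next lemma describes a run that fails.

**Lemma 2.3.** *Suppose that H1–H3 hold and that no accumulation point is stationary. Then there are $c\in(0,1]$ and $k_0$ such that*

$$
\max\{h_k,\ \varphi_k-\varphi_{k+1}\}\ge c\tau_k\qquad\text{for all }k\ge k_0 .
$$

*Proof.* Each accumulation point $\bar x$ has an open neighborhood on which the implication in H3 holds for some $M,\kappa>0$. For feasible $\bar x$ this is H3. For infeasible $\bar x$, take $\kappa=h(\bar x)/2$ and $V=\{x\mid h(x)>\kappa\}$, so that the implication is vacuous.

Finitely many of these neighborhoods cover the compact set of accumulation points, and their union contains $x^k$ for all $k$ from some $k_0$ on. Taking the smallest constants, we have for $k\ge k_0$

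$$
h_k>\kappa\tau_k\qquad\text{or}\qquad\varphi_k-\varphi_{k+1}\ge M\min\{v_k,\tau_k\}>0 .
$$

Hence an $h$-iteration $j\ge k_0$ has $h_j>\kappa\tau_j\ge\kappa\tau_k$ for all $k\ge j$. It follows that $v_k\ge c'\tau_k$ for $k\ge k_0$, where $c'=\min\{v_{k_0},(1-\alpha)\kappa\}\in(0,1]$. Take $c=\min\{1,\kappa,Mc'\}$. □

We now bound how long the filter can sustain this behavior. Let $R\ge1$ be an upper bound for $\max_Xh$ and for $\max_Xf_0-\min_Xf_0$.

**Lemma 2.4.** *Suppose that H1 and H2 hold, and let $\epsilon\in(0,1]$. If*

$$
\max\{h_k,\ \varphi_k-\varphi_{k+1}\}\ge\epsilon\qquad\text{for all }k\in J=\{k_0,\dots,K-1\}, \tag{2.1}
$$

*then $K-k_0\le9R^2/(\alpha^4\epsilon^2)$.*

*Proof.* For $i\ge1$ let $\epsilon_i=\epsilon/(1-\alpha)^{i-1}$, and note that $\sum_{p\ge i}1/\epsilon_p=1/(\alpha\epsilon_i)$. Say that $k\in J$ has *level* $i\ge1$ if $\epsilon_i\le h_k<\epsilon_{i+1}$, and level $0$ if $h_k<\epsilon$. A level $i\ge1$ can occur only if $\epsilon_i\le R$. By (2.1), every $h$-iteration in $J$ has positive level. Moreover,

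$$
h_l>(1-\alpha)h_k\qquad\text{if $k$ and $l$ have the same positive level.} \tag{2.2}
$$

Fix $i\ge1$ with $\epsilon_i\le R$. If $j<l$ are $h$-iterations of level $p$, then (2.2) and Lemma 2.2(i) give $\varphi_l<\varphi_j-\alpha\epsilon_p$. So there are at most $2R/(\alpha\epsilon_p)$ of them, and at most $2R/(\alpha^2\epsilon_i)$ $h$-iterations have level $i$ or higher. Cut $J$ immediately after each of the latter. This yields at most $3R/(\alpha^2\epsilon_i)$ intervals, which we call *$i$-blocks*.

We claim that if $k<l$ have level $i$ and lie in the same $i$-block, then

$$
\varphi_l\le\varphi_k-\alpha\epsilon. \tag{2.3}
$$

*First case: $k,\dots,l-1$ are all $f_0$-iterations.* By (2.2), one of these indices $j$ has $h_{j+1}\ge(1-\alpha)h_j$. Lemma 2.2(i) gives $\varphi_j-\varphi_{j+1}>\alpha h_j$, and then (2.1) gives $\varphi_j-\varphi_{j+1}\ge\alpha\epsilon$. The other steps also decrease $f_0$, so (2.3) holds.

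*Second case: there is an $h$-iteration among $k,\dots,l-1$.* Let $j$ be the first one, so that $\varphi_j\le\varphi_k$. No cut separates $k$ from $l$, so the level of $j$ is below $i$. Thus $\epsilon\le h_j<h_l$, and Lemma 2.2(i) gives $\varphi_l<\varphi_j-\alpha h_j\le\varphi_k-\alpha\epsilon$.

By (2.3), an $i$-block contains at most $2R/(\alpha\epsilon)$ indices of level $i$. The number of indices of positive level is therefore at most

$$
\sum_{i\ge1}\frac{3R}{\alpha^2\epsilon_i}\cdot\frac{2R}{\alpha\epsilon}=\frac{6R^2}{\alpha^4\epsilon^2}.
$$

Finally, every index of a $1$-block, except possibly the last, is an $f_0$-iteration. Each index of level $0$ decreases $f_0$ by at least $\epsilon$, so a $1$-block contains at most $R/\epsilon$ of them. This adds at most $3R^2/(\alpha^2\epsilon^2)$ indices. □

Our first theorem follows. For $\tau_k\equiv1$ it gives Theorem 2.5 of [16].

**Theorem 2.5.** *Suppose that H1–H3 hold and that $\limsup k\tau_k^2=\infty$. Then $(x^k)$ has a stationary accumulation point.*

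*Proof.* Otherwise Lemma 2.3 applies. Since $(\tau_k)$ is nonincreasing, (2.1) holds with $\epsilon=c\tau_K$ for every $K>k_0$. Lemma 2.4 then shows that $(K-k_0)\tau_K^2$ is bounded, a contradiction. □

So far, an iteration that reduces $h$ may move arbitrarily far. To reach all accumulation points, we ask that the length of the step be paid for by a decrease of $f_0$ or by the current infeasibility.

**H4.** There is $C>0$ such that the following hold, with $D_k=\varphi_k-\varphi_{k+1}+Ch_k$.

(a) $D_k\ge\psi(\|s^k\|)$ for all $k$, where $\psi:\mathbb R_+\to\mathbb R_+$ is nondecreasing and positive on $(0,\infty)$.

(b) Each feasible non-stationary $\bar x\in X$ has a neighborhood $W$ and a constant $N>0$ such that $D_k\ge N\|s^k\|$ whenever $x^k\in W$.

(c) $h_{k+1}\le h_k+\omega(\|s^k\|)\|s^k\|$ for all $k$, where $\omega\ge0$ and $\omega(t)\to0$ as $t\to0$.

The constant $C$ may be arbitrarily large, so H4 does not make the iterates decrease a fixed merit function. The filter is still what prevents cycling, as the next proof shows. The convergence of $(\varphi_k)$ under a bound of the form $\varphi_{k+1}\le\varphi_k+Ch_k$ is an idea from [8].

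**Lemma 2.6.** *Suppose that H1, H2 and H4(a) hold. Then $(\varphi_k)$ converges, $h_k\to0$ and $s^k\to0$.*

*Proof.* Fix $k$, and let $\bar h_k=\sup\{h_j\mid j\in K_a,\ j\ge k\}$, with $\sup\emptyset=0$. We prove by induction on $l>k$ that

$$
\varphi_l>\varphi_k\quad\Longrightarrow\quad\varphi_l+\tfrac C\alpha h_l\le\varphi_k+\tfrac C\alpha\bar h_k. \tag{2.4}
$$

Assume $\varphi_l>\varphi_k$, and let $j$ be the largest index in $[k,l)$ with $\varphi_j<\varphi_l$. Then $\varphi_j<\varphi_l\le\varphi_{j+1}$. So $j\in K_a$, and Lemma 2.2(i) gives $h_l<(1-\alpha)h_j$. Since $D_j\ge0$, we also have $\varphi_l\le\varphi_j+Ch_j$. Hence

$$
\varphi_l+\tfrac C\alpha h_l\le\varphi_j+\tfrac C\alpha h_j .
$$

The right side is at most $\varphi_k+\frac C\alpha\bar h_k$. This is immediate if $\varphi_j\le\varphi_k$, and it is the induction hypothesis otherwise.

By (2.4), $\limsup_l\varphi_l\le\varphi_k+\frac C\alpha\bar h_k$ for every $k$. Lemma 2.2(iii) gives $\bar h_k\to0$, so $(\varphi_k)$ converges.

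Suppose now that $h^*=\limsup h_k>0$. Choose a subsequence along which $h_{k+1}\to h^*$ and $h_k\to h'\le h^*$. If $h'>0$, then $\varphi_k-\varphi_{k+1}\to0$ and Lemma 2.2(i) give $h^*\le(1-\alpha)h'$, which is impossible. If $h'=0$, then $D_k\to0$ along the subsequence, so $s^k\to0$ along it by H4(a). Uniform continuity of $h$ on $X$ then gives $h^*=0$, again a contradiction.

Thus $h_k\to0$. Consequently $D_k\to0$ and $s^k\to0$. □

Near a non-stationary point, a merit function does decrease eventually. It appears only in the analysis.

**Lemma 2.7.** *Suppose that H1, H2 and H4 hold. Let $\bar x\in X$ be feasible and non-stationary, with $W$ as in H4(b). Put $\mu=2C/\alpha$, $\Phi_k=\varphi_k+\mu h_k$ and $\zeta=1/(2+2\mu)$. Then for all large $k$ with $x^k\in W$,*

$$
\Phi_k-\Phi_{k+1}\ge\zeta\,(D_k+Ch_k).
$$

*Proof.* If $h_{k+1}<(1-\alpha)h_k$, then

$$
\Phi_k-\Phi_{k+1}\ge D_k-Ch_k+\mu\alpha h_k=D_k+Ch_k .
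$$

Otherwise $\varphi_k-\varphi_{k+1}>\alpha h_k$ by Lemma 2.2(i), and so $D_k+Ch_k\le(1+\mu)(\varphi_k-\varphi_{k+1})$. By Lemma 2.6, $\mu\,\omega(\|s^k\|)\le\zeta N$ for large $k$. Then H4(c) and H4(b) give $\mu(h_{k+1}-h_k)\le\zeta D_k$. Therefore

$$
\Phi_k-\Phi_{k+1}\ge2\zeta(D_k+Ch_k)-\zeta D_k\ge\zeta(D_k+Ch_k).\qquad\square
$$

We can now prove the second theorem. It uses the classical argument that leaving a neighborhood costs a fixed decrease [4, Section 6.4], applied here to $\Phi_k$.

**Theorem 2.8.** *Suppose that H1–H4 hold and that $\sum\tau_k=\infty$. Then every accumulation point of $(x^k)$ is stationary. If one of them is an isolated stationary point, the whole sequence converges to it.*

*Proof.* Suppose that an accumulation point $\bar x$ is non-stationary. By Lemma 2.6, $\bar x$ is feasible and $(\Phi_k)$ converges. Take $r>0$ such that $W$ contains the ball of radius $2r$ about $\bar x$. Choose $k_1$ so that Lemma 2.7 applies for $k\ge k_1$, and so that

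$$
\|x^{k_1}-\bar x\|<r,\qquad|\Phi_{k_1}-\Phi_l|\le\zeta Nr\quad\text{for all }l\ge k_1 .
$$

If $x^{k_1},\dots,x^{l-1}\in W$, then

$$
\zeta N\sum_{k=k_1}^{l-1}\|s^k\|\le\zeta\sum_{k=k_1}^{l-1}(D_k+Ch_k)\le\Phi_{k_1}-\Phi_l\le\zeta Nr,
$$

and hence $x^l\in W$. By induction these inequalities hold for every $l>k_1$. Thus $\sum\|s^k\|$, $\sum D_k$ and $\sum h_k$ are finite.

In particular $x^k\to\bar x$, so no accumulation point is stationary. Lemma 2.3 now gives $c\tau_k\le h_k+D_k$ for large $k$, which contradicts $\sum\tau_k=\infty$.

For the last claim, a bounded sequence with $s^k\to0$ has a connected set of accumulation points [13]. This set consists of stationary points, so it is a singleton if it contains an isolated one. □

## 3. Sequential quadratic programming

In this section we verify H3 for the SQP step of [16], which is based on [5], and H4 for a safeguarded version of it. From now on $\tau_k=1/\beta_k$, with $\beta_k$ defined in (1.1).

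We call a feasible point $\bar x$ *stationary* if it satisfies the approximate KKT condition [1]. This means that there are $y^j\to\bar x$ and $\lambda^j\in\mathbb R^m$ such that

$$
\nabla f_0(y^j)+\sum_{i=1}^m\lambda_i^j\nabla f_i(y^j)\to0,
$$

where, for $i\in I$, we have $\lambda_i^j\ge0$, and $\lambda_i^j=0$ if $f_i(\bar x)<0$. Such a point is a KKT point if it satisfies MFCQ, or the weaker cone-continuity property [2].

**The step computation.** Let $A_E$ and $A_I$ be the Jacobians of $f_E$ and $f_I$, and let $B_k$ be a symmetric matrix. Define

$$
\mathcal L(x)=\{x+d\mid f_E(x)+A_E(x)d=0,\ f_I(x)+A_I(x)d\le0\},
$$

$$
m_k(x^k+d)=\varphi_k+\nabla f_0(x^k)^Td+\tfrac12d^TB_kd .
$$

The trial step $d_\Delta$ is a feasible, approximate solution of

$$
(QP_k)\qquad\text{minimize } m_k(x^k+d)\quad\text{subject to}\quad x^k+d\in\mathcal L(x^k),\quad\|d\|\le\Delta .
$$

It is the sum of a feasibility step and a tangential step.

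**Feasibility step.** This is a vector $n^k$ with $z^k=x^k+n^k\in\mathcal L(x^k)$. We keep the assumption made on it in [16].

**H5.** There are $\delta_h,c_n>0$ such that, whenever $h_k\le\delta_h$, we have $\mathcal L(x^k)\ne\emptyset$ and $\|n^k\|\le c_nh_k$.

**Tangential step.** Following [8, 12, 16], we use the projected gradient direction

$$
d_k^c=P_{\mathcal L(x^k)}\big(z^k-\nabla f_0(x^k)\big)-z^k,\qquad\chi_k=\min\{1,\|d_k^c\|\}.
$$

Since $z^k\in\mathcal L(x^k)$, the variational inequality for the projection gives

$$
\nabla f_0(x^k)^Td_k^c\le-\|d_k^c\|^2. \tag{3.1}
$$

The next hypothesis is implied by the Cauchy condition of [16].

**H6.** Each trial step satisfies $m_k(x^k+d_\Delta)\le m_k(z^k+td_k^c)$ for all $t\in[0,1]$ with $\|n^k+td_k^c\|\le\Delta$.

**Restoration procedure.** When the feasibility step does not exist or is too long, a separate procedure supplies $x^{k+1}\notin\bar{\mathcal F}_k$. As in [16], we assume that it succeeds. The following condition is needed only for the result on all accumulation points.

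**H7.** There is $c_r>0$ such that $h_{k+1}\le h_k$ and $\|s^k\|\le c_rh_k$ at every restoration iteration.

By H2, the bound on $\|s^k\|$ matters only when $h_k$ is small. Near a feasible point satisfying MFCQ, the distance from $x$ to the feasible set is $O(h(x))$ [18]. Feasible points are not forbidden when $h_k>0$, so restoration points as in H7 exist there.

**Algorithm 3.1.** *Computation of $x^{k+1}\notin\bar{\mathcal F}_k$*

Constants: $0<\Delta_{\min}<\Delta_{\max}$; $\ c_p,\xi,\eta,\gamma\in(0,1)$; $\ \nu\ge0$; $\ 0<\sigma\le\eta(1-\xi)/4$.

Data: $x^k$, $\bar{\mathcal F}_k$, $B_k$ and $\Delta\in[\Delta_{\min},\Delta_{\max}]$.

1. If $\mathcal L(x^k)=\emptyset$, obtain $x^{k+1}$ by restoration and exit. Otherwise compute $n^k$.
2. If $\|n^k\|>\xi\Delta$, obtain $x^{k+1}$ by restoration and exit.
3. Compute $d_\Delta$. Set $ared=\varphi_k-f_0(x^k+d_\Delta)$ and $pred=\varphi_k-m_k(x^k+d_\Delta)$.
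4. Reject $d_\Delta$ if $x^k+d_\Delta\in\bar{\mathcal F}_k$, or if
$$
pred\ge c_ph_k^2\quad\text{and}\quad ared<\eta\,pred. \tag{3.2}
$$
In the *safeguarded version*, reject it also if
$$
ared+\nu h_k<\sigma\big(\chi_k^2+\|d_\Delta\|^2\big)\|d_\Delta\|. \tag{3.3}
$$
5. If $d_\Delta$ is rejected, replace $\Delta$ by $\gamma\Delta$ and go to 2. Otherwise set $x^{k+1}=x^k+d_\Delta$.

**Remarks.** The *basic version*, without (3.3), is Algorithm 3.1 of [16]. The test (3.3) needs no further evaluations of the problem functions. The theory allows any $\nu\ge0$, with no relation to Lagrange multipliers. Cubic descent conditions are known in unconstrained optimization [3]. Here the cubic term will give H4(a), and the term in $\chi_k$ will give H4(b).

We begin with the linearization errors.

**Lemma 3.2.** *Suppose that H1 and H2 hold. There is a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that for $x\in X$ and $d\in\mathbb R^n$,*

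$$
|f_0(x+d)-f_0(x)-\nabla f_0(x)^Td|\le\omega(\|d\|)\|d\|,
$$

*and $h(x+d)\le\omega(\|d\|)\|d\|$ if $x+d\in\mathcal L(x)$.*

*Proof.* Let $\omega_0(t)$ be the maximum of $\|\nabla f_i(x+d)-\nabla f_i(x)\|$ over $x\in X$, $\|d\|\le t$ and $0\le i\le m$. It tends to $0$ with $t$, by uniform continuity on compact sets. By the mean value theorem, each $f_i(x+d)$ differs from its linearization by at most $\omega_0(\|d\|)\|d\|$. If $x+d\in\mathcal L(x)$, this also bounds each $|f_i^+(x+d)|$. By equivalence of norms, a multiple of $\omega_0$ has the required properties. □

Next we show that $\chi_k$ stays away from zero near a non-stationary point.

**Lemma 3.3.** *Suppose that H1 and H5 hold, and let $\bar x$ be feasible and non-stationary. There are $\epsilon\in(0,1]$ and a neighborhood $V$ of $\bar x$ such that $h_k\le\delta_h$ and $\chi_k\ge\epsilon$ whenever $x^k\in V$.*

*Proof.* The first inequality follows from continuity. If the second fails for all choices of $\epsilon$ and $V$, there is a sequence of indices, possibly with repetitions, along which $x^k\to\bar x$ and $d_k^c\to0$. By H5, $n^k\to0$ along it.

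The optimality conditions for the projection onto the polyhedron $\mathcal L(x^k)$ give

$$
\nabla f_0(x^k)+\sum_{i=1}^m\lambda_i^k\nabla f_i(x^k)=-d_k^c\to0 .
$$

For $i\in I$ we have $\lambda_i^k\ge0$, and $\lambda_i^k=0$ if $f_i(x^k)+\nabla f_i(x^k)^T(n^k+d_k^c)<0$. When $f_i(\bar x)<0$, this inequality eventually holds. So $\bar x$ is stationary, a contradiction. □

The following lemma estimates the model decrease along the whole step. Let $G\ge1$ bound $\|\nabla f_0\|$ on $X$.

**Lemma 3.4.** *Suppose that H1, H2, H5 and H6 hold. Given $\epsilon\in(0,1]$, put $c_1=\frac\epsilon2\min\{1-\xi,\frac\epsilon4\}$. There is $\rho\in(0,\min\{1,\delta_h\}]$ such that, if $h_k\le\rho\min\{\Delta,\tau_k\}$ and $\chi_k\ge\epsilon$, then $\|n^k\|\le\xi\Delta$,*

$$
pred\ge\tfrac12\chi_k\min\big\{(1-\xi)\Delta,\tfrac14\chi_k\tau_k\big\}\ge c_1\min\{\Delta,\tau_k\}, \tag{3.4}
$$

*and*

$$
c_ph_k^2\le h_k<\eta\,pred. \tag{3.5}
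$$

*Proof.* Choose $\rho\le\min\{1,\delta_h\}$ with $\rho<\eta c_1$ and $c_n\rho\le\min\{\xi,c_1/(4G)\}$. Let

$$
\lambda=\min\{(1-\xi)\Delta,\ \chi_k\tau_k/4\},
$$

so that $\epsilon\lambda\ge2c_1\min\{\Delta,\tau_k\}$. By H5, $\|n^k\|\le\xi\Delta$ and $\|n^k\|\le\epsilon\lambda/(8G)$.

Put $d=n^k+\lambda d_k^c/\|d_k^c\|$. Since $\lambda\le\|d_k^c\|$ and $\|d\|\le\Delta$, H6 gives $pred\ge\varphi_k-m_k(x^k+d)$. Also $\|d\|\le9\lambda/8$, so $\frac12\|d\|^2\le\lambda^2$. Using (3.1) and $\beta_k\lambda\le\chi_k/4$, we obtain

$$
pred\ge\chi_k\lambda-G\|n^k\|-\beta_k\lambda^2\ge\chi_k\lambda\big(1-\tfrac18-\tfrac14\big)\ge\tfrac12\chi_k\lambda .
$$

This proves (3.4). Then (3.5) follows from $h_k\le1$ and $\rho<\eta c_1$. □

We now identify a range of radii that the algorithm cannot reject. The proof uses the filter slack of [8],

$$
H_k=\min\big(\{1\}\cup\{\tilde h\mid(\tilde f,\tilde h)\in F_k,\ \tilde f\le\varphi_k\}\big)\ge v_k>0 .
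$$

**Lemma 3.5.** *Suppose that H1, H2, H5 and H6 hold, and let $\epsilon\in(0,1]$. There are $\kappa,M>0$ such that, if $h_k\le\kappa\tau_k$ and $\chi_k\ge\epsilon$, then either version of Algorithm 3.1 accepts a trial step without calling restoration, and*

$$
\varphi_k-\varphi_{k+1}\ge M\min\{v_k,\tau_k\}.
$$

*Proof.* Take $c_1$ and $\rho$ from Lemma 3.4. Choose $0<\theta\le\min\{\Delta_{\min},\epsilon/4\}$ so small that

$$
\omega(\theta)+\theta/2\le(1-\eta)c_1,\qquad\omega(\theta)<\gamma\rho .
$$

Set $\kappa=\gamma\rho\theta$ and $\Delta^*=\min\{\theta\tau_k,\ H_k/(\gamma\rho)\}$.

No pair of $F_k$ forbids $x^k$, and $h_k\le1$, so $h_k\le H_k$. Hence

$$
h_k\le\min\{\kappa\tau_k,H_k\}=\rho\gamma\Delta^* .
$$

Since $\Delta^*\le\tau_k$, Lemma 3.4 applies to every $\Delta\ge\gamma\Delta^*$. In particular, no such radius leads to restoration.

Let $\Delta\in[\gamma\Delta^*,\Delta^*]$. We check that $d_\Delta$ passes each test.

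*The test (3.2).* Since $\Delta\le\theta\tau_k$, Lemma 3.2 and (3.4) give

$$
|ared-pred|\le\omega(\theta)\Delta+\tfrac12\beta_k\Delta^2\le(1-\eta)c_1\Delta\le(1-\eta)\,pred .
$$

Thus $ared\ge\eta\,pred$.

*The filter.* By (3.5), $ared>h_k\ge\alpha h_k$. So the trial point is forbidden neither by the pair formed at iteration $k$ nor by a pair with $\tilde f>\varphi_k$. All other pairs have $\tilde h\ge H_k$, whereas

$$
h(x^k+d_\Delta)\le\omega(\theta)\Delta^*<\gamma\rho\Delta^*\le H_k .
$$

*The test (3.3).* We have $\Delta\le\chi_k\tau_k/4$. So $\|d_\Delta\|\le\chi_k\le1$, and (3.4) gives $pred\ge\frac12(1-\xi)\chi_k\Delta$. Hence

$$
\sigma(\chi_k^2+\|d_\Delta\|^2)\|d_\Delta\|\le2\sigma\chi_k\Delta\le\eta\,pred\le ared .
$$

The initial radius is at least $\Delta^*$, and each rejection multiplies it by $\gamma$. The algorithm therefore accepts a step at some radius $\Delta\ge\gamma\Delta^*$. For this step, (3.5) gives $pred\ge c_ph_k^2$. Since (3.2) does not hold, we conclude that

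$$
\varphi_k-\varphi_{k+1}\ge\eta\,pred\ge\eta c_1\gamma\Delta^*\ge\eta c_1\gamma\theta\min\{v_k,\tau_k\}.\qquad\square
$$

The lemma also shows that the loop in Algorithm 3.1 is finite. If $h_k>0$, then $n^k\ne0$, and the loop ends with restoration at the latest. If $h_k=0$ and $x^k$ is not a KKT point, then $n^k=0$ and $\chi_k>0$, so the lemma applies with $\epsilon=\chi_k$.

It remains to examine the effect of the safeguard.

**Lemma 3.6.** *Suppose that H1, H2, H5 and H7 hold. Then the safeguarded version satisfies H4.*

*Proof.* Let $C=\max\{\nu,(G+1)c_r\}$. If $x^{k+1}$ is an accepted trial point, then (3.3) fails. Together with Lemma 3.2, this gives

$$
D_k\ge\sigma(\chi_k^2+\|s^k\|^2)\|s^k\|,\qquad h_{k+1}\le\omega(\|s^k\|)\|s^k\| .
$$

At a restoration iteration, H7 and the mean value theorem give

$$
D_k\ge Ch_k-G\|s^k\|\ge\|s^k\|,\qquad h_{k+1}\le h_k .
$$

Thus (c) holds, and (a) holds with $\psi(t)=\min\{t,\sigma t^3\}$. By Lemma 3.3, (b) holds with $W=V$ and $N=\min\{1,\sigma\epsilon^2\}$. □

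The main result for the SQP method is now at hand.

**Theorem 3.7.** *Suppose that Algorithm 2.1, with steps computed by Algorithm 3.1, generates an infinite sequence, and that H1, H2, H5 and H6 hold.*

(i) *For either version, if $\liminf\beta_k/\sqrt k=0$, then $(x^k)$ has a stationary accumulation point.*

(ii) *For the safeguarded version, if H7 holds and $\sum1/\beta_k=\infty$, then every accumulation point is stationary. Moreover, $f_0(x^k)$ converges, $h(x^k)\to0$ and $x^{k+1}-x^k\to0$. If some accumulation point is an isolated stationary point, then $(x^k)$ converges.*

*In both cases, a stationary accumulation point that satisfies MFCQ is a KKT point.*

*Proof.* Lemmas 3.3 and 3.5 establish H3 with $\tau_k=1/\beta_k$. Part (i) is then Theorem 2.5. Part (ii) follows from Lemma 3.6, Lemma 2.6 and Theorem 2.8. The last statement was recalled at the beginning of this section. □

Part (ii) applies to quasi-Newton matrices. Below, $y^k\in\mathbb R^n$ is arbitrary; typically it is a difference of gradients of a Lagrangian.

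**Corollary 3.8.** *Consider the safeguarded version under H1, H2 and H5–H7, and fix $\Lambda>0$. Suppose that the matrices follow one of the two rules below, with $B_{k+1}=B_k$ when the stated condition fails.*

(a) *(BFGS) $B_0$ is positive definite and, if $0<\|y^k\|^2\le\Lambda\,(y^k)^Ts^k$,*

$$
B_{k+1}=B_k-\frac{B_ks^k(s^k)^TB_k}{(s^k)^TB_ks^k}+\frac{y^k(y^k)^T}{(y^k)^Ts^k}.
$$

(b) *(SR1) With $w^k=y^k-B_ks^k$, if $0<\|w^k\|^2\le\Lambda|(w^k)^Ts^k|$,*

$$
B_{k+1}=B_k+\frac{w^k(w^k)^T}{(w^k)^Ts^k}.
$$

*Then the conclusions of Theorem 3.7(ii) hold.*

*Proof.* In (a) the matrices remain positive definite, and the trace grows by at most $\Lambda$ per iteration. In (b) the norm grows by at most $\Lambda$ per iteration. In both cases $\beta_k=O(k)$. □

## 4. Sharpness of the growth conditions

In this section we show that neither growth condition in Theorem 3.7 can be relaxed, and that the safeguard cannot simply be omitted from part (ii). The examples work for any values of the algorithmic constants. In all of them the functions are linear or quadratic, each trial step is the unique global solution of $(QP_k)$, and restoration is never called. In particular, H1, H6 and H7 hold.

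We take $n=3$ and the single constraint

$$
f_1(x)=x_3-x_2^2=0,\qquad h=|f_1| .
$$

Its gradient $a=(0,-2x_2,1)^T$ never vanishes, so the stationary points are the KKT points. We let $n^k$ be the shortest feasibility step. Then $\|n^k\|\le h_k$, and H5 holds.

Fix $r\in(0,1/4]$ with $3\sqrt r\le\xi\Delta_{\min}$. Suppose that $f_1(x^k)=-h_k\in[-r,0]$ and $|x_2^k|\le\sqrt r$. For $0<|u|\le r$ and $0\le w\le r$, define the *move* $(u,w)$ to be the step

$$
\bar d=\big(u,\ \pm\sqrt w,\ h_k\pm2x_2^k\sqrt w\big)^T,
$$

with the sign chosen so that $\pm x_2^k\le0$. Then $a^T\bar d=h_k$, which means that $x^k+\bar d\in\mathcal L(x^k)$. The move changes $x_1$ by $u$, gives $f_1(x^k+\bar d)=-w$, and preserves $|x_2|\le\sqrt r$.

Moreover, $\|a\|\le2$, $\|\bar d\|\le3\sqrt r\le\Delta_{\min}$ and $\|n^k\|\le\xi\Delta_{\min}$. A sequence of moves is bounded as long as $x_1$ is.

We write $e_1=(1,0,0)^T$, and we denote the identity matrix by $\mathrm{Id}$. The matrix $Q=\mathrm{Id}-\bar d\bar d^T/\|\bar d\|^2$ is positive semidefinite, and its null space is spanned by $\bar d$. Finally, fix an integer $\ell>1/(1-\alpha)$ and put $t_i=r/\ell^i$, so that $t_{i+1}<(1-\alpha)t_i$.

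**Example 4.1** (basic version, $\beta_k=O(\sqrt k)$). Let $f_0(x)=x_1$ and $x^0=0$. This problem has no stationary point.

The run consists of stages $i=1,2,\dots$, and stage $i$ consists of cycles $p=1,\dots,\ell^i$. Write $t=t_i$. Cycle $p$ starts at a feasible point with $x_1=0$. It makes $p-1$ descent moves $(-t,0)$, one descent move $(-t,t)$, and one ascent move $(pt,0)$. Thus $x_1$ stays in $[-r,0]$.

For a descent move take $B_k=Q+e_1e_1^T/t$. Then

$$
m_k(x^k+d)-\varphi_k=d_1+\frac{d_1^2}{2t}+\frac12d^TQd,
$$

which is minimized only at $\bar d$. We have $pred=t/2$ and $ared=t$, so (3.2) fails.

At the ascent move, $h_k=t$. Take $B_k=Q-(e_1a^T+ae_1^T)/t$. On the linearized constraint $a^Td=t$,

$$
m_k(x^k+d)-\varphi_k=\tfrac12d^TQd,
$$

which again is minimized only at $\bar d$. Here $pred=0<c_ph_k^2$, so (3.2) fails.

We now check the filter. Descent moves start at feasible points and decrease $f_0$, so the temporary pair does not forbid them. Ascent moves start at infeasible points and end at feasible ones, so the same is true of them.

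The permanent pairs come from the ascent moves, and have the form $(-pt_i-\alpha t_i,\ (1-\alpha)t_i)$. They forbid no feasible point. The only infeasible trial point of a cycle has values $(-pt_i,t_i)$. It avoids the pairs of earlier stages because $t_i<(1-\alpha)t_{i-1}$. It avoids those of the cycles $p'<p$ of the same stage because $-pt_i<-p't_i-\alpha t_i$. Hence every move is accepted.

In stage $i$ we have $\|B_k\|\le1+2\ell^i/r$, and the stage has at least $\ell^{2i}/2$ iterations. An index $k$ of stage $i\ge2$ therefore satisfies $\ell^i\le\ell\sqrt{2k}$. So $\beta_k=O(\sqrt k)$, and no accumulation point is stationary. Adding the constraint $x_1\ge-1$ gives a problem that has minimizers and admits the same run.

**Example 4.2** (basic version, bounded matrices). Let $f_0(x)=x_1^2/2$ and $x^0=(r,0,0)^T$. For $i=1,2,\dots$, make the move $(-r,t_i)$ with $B_k=Q+e_1e_1^T$, followed by the move $(r,0)$ with $B_k=Q$.

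For the first move,

$$
m_k(x^k+d)-\varphi_k=rd_1+\tfrac12d_1^2+\tfrac12d^TQd .
$$

The unique minimizer is $\bar d$, and $ared=pred=r^2/2$. The trial point decreases $f_0$ from a feasible point, and its infeasibility satisfies $t_i<(1-\alpha)t_j$ for all $j<i$. So it is accepted.

For the second move, $\nabla f_0(x^k)=0$. The unique minimizer on $a^Td=t_i$ is $\bar d$, and $pred=0<c_ph_k^2$. The trial point is feasible, so it is accepted as well.

Here $\|B_k\|\le2$, and all hypotheses of [16] hold. Yet the even iterates are feasible and have $x_1=r$, so their accumulation points are not stationary.

**Example 4.3** (either version, summable reciprocals). This is the familiar obstruction from the unconstrained theory. Let $b_k\ge1$ be nondecreasing with $\sum1/b_k<\infty$, and put $u_k=\delta/b_k$, where $\delta>0$ is so small that $\sum u_k\le r$.

Take $f_0(x)=x_1$ and $x^0=0$, and make the moves $(-u_k,0)$ with $B_k=Q+e_1e_1^T/u_k$. These are descent moves as in Example 4.1. They also pass the safeguard, because

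$$
\sigma(\chi_k^2+u_k^2)u_k\le2\sigma u_k\le u_k=ared .
$$

Thus $\|B_k\|=O(b_k)$, and the iterates converge to a non-stationary point.

Together with Theorem 3.7, the examples give an exact description.

**Theorem 4.4.** *Let $b_k\ge1$ be nondecreasing. Consider all problems and all infinite runs that satisfy H1, H2, H5–H7 and $\|B_k\|=O(b_k)$.*

(i) *Every such run of the basic version has a stationary accumulation point if and only if $\liminf b_k/\sqrt k=0$.*

(ii) *For every choice of $(b_k)$, some such run of the basic version has a non-stationary accumulation point.*

(iii) *Every such run of the safeguarded version has only stationary accumulation points if and only if $\sum1/b_k=\infty$.*

*Proof.* Since $(b_k)$ is nondecreasing, $\beta_k=O(b_k)$. Sufficiency in (i) and (iii) therefore follows from Theorem 3.7. If $\liminf b_k/\sqrt k>0$, then $\sqrt k=O(b_k)$, and Example 4.1 proves necessity in (i). Example 4.2 proves (ii), and Example 4.3 proves necessity in (iii). □

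## 5. Conclusions

We have extended the convergence theory of the general filter algorithm to steps whose efficiency fades, and found the exact growth that the SQP matrices may have. Under the hypotheses of Section 3, the method of [16] tolerates growth slower than $\sqrt k$. This is strictly less than unconstrained trust-region methods tolerate, and only one stationary accumulation point is guaranteed. One additional acceptance test, together with short restoration steps, recovers the full range (1.1) and makes every accumulation point stationary.

The matrices in Section 4 are chosen adversarially, so the examples do not show that a particular quasi-Newton formula fails in the basic version. We have not studied local convergence rates or the Maratos effect.
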